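\documentclass[twocolumn]{article}
\usepackage{mathptmx}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{crl}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{\LARGE \bf A short proof of convergence in distribution\\ for intrinsic filters on Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short and self-contained proof of the theorem of Barrau and Bonnabel on invariant filters with fixed gain. Suppose that the estimation error is confined to a compact set which is the closure of its interior, that the noises satisfy their two non-degeneracy assumptions, and that the noiseless error converges to the identity from almost every point of that set. Suppose also, as the original proof tacitly does, that the noiseless error map is continuous. Then the law of the noisy error converges in total variation to a stationary distribution. We obtain Doeblin's condition directly, by following finitely many noiseless trajectories, so that no recurrence theory is needed and the convergence is geometric, uniformly over the priors on the compact set. An example shows that continuity cannot simply be omitted. It can be omitted when the law of the observation is continuous in the state for the total variation norm, as is the case with non-degenerate Gaussian output noise.
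\end{abstract}

\section{Introduction}

A recursive filter is started from a prior that may be far from the truth, and one expects the influence of this prior to fade as measurements accumulate. In the presence of noise the estimation error cannot tend to zero, so the natural question is whether its distribution has a limit that is the same for all priors. For a non-linear filter this is usually hard to answer, because the error dynamics depend on the trajectory being estimated.

Systems with invariances on a Lie group are an exception, as is known from the theory of deterministic observers \cite{BMR,LTM}. Barrau and Bonnabel \cite{BB} introduced a class of discrete-time filters whose error is a homogeneous Markov chain when the gain and the left-hand input are constant. Their main result \cite[Theorem 3]{BB} deduces the convergence in total variation (T.V.) of this chain from the almost global convergence of the filter without noise. Its proof builds a sequence of sets by alternating dilations and pre-images, and shows by a volume argument that they exhaust the state space. It then proves that their hitting times are finite by an induction on stopping times, checks aperiodicity, and invokes the ergodic theorem for Harris chains. We know of no other proof of this result in the literature.

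Several general approaches to such questions are available. The contraction argument with which we conclude is Doeblin's \cite{Doeblin}, see \cite[Chapter 16]{MT}. Deducing ergodicity from the stability of a noiseless system is a classical idea \cite{CT}. So is deducing a minorization from a reachable point and some regularity of the transition kernel, see the theory of T-chains \cite[Chapter 6]{MT} and \cite{MSH,BH}. A concise criterion is \cite[Theorem 3.1]{Shirikyan}, which takes as hypotheses a uniform recurrence estimate and a local coupling estimate. These are verified in \cite{Shirikyan,KS} by two separate arguments, for systems that are smooth in the noise. In the filtering problem the uniform recurrence is the main point to be proved: the noiseless convergence is neither uniform nor valid everywhere, and the noisy kernel is not assumed to be Feller or to have a density. Finally, the use of pseudo-orbits for randomly perturbed maps goes back to Ruelle \cite{Ruelle}. The closest earlier statement to our first step is \cite[Lemma 3.1]{BHV}, which propagates the positivity of a density along a pseudo-orbit.

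Our contribution is to observe that, for invariant filters, one explicit family of measures does all the work. Each of them bounds the transition kernel from below on a ball of fixed radius, and gives positive mass to the next ball along the noiseless trajectory. Finitely many such balls cover the state space, and Doeblin's condition follows at once. The proof uses no hitting times, no aperiodicity argument, no semicontinuity of the kernel and no ergodic theorem. The only outside result is the contraction mapping principle.

Section \ref{sec:setting} recalls the model and the filters. Section \ref{sec:results} states the theorem, with a geometric rate, together with its variant for a partially observed state. Both require a continuity hypothesis which is used but not stated in \cite{BB}. Section \ref{sec:disc} shows that the theorem is false if this hypothesis is just deleted, and gives three substitutes for it. Section \ref{sec:attitude} returns to attitude estimation. The proofs are in the Appendix, and that of the main theorem is entirely contained in Appendix \ref{app:main}.

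\section{Problem setting}
\label{sec:setting}

\subsection{Considered model and filters}

Let $G$ be a matrix Lie group with identity $I_d$, and let $\Upsilon\in G$ be fixed. Following \cite{BB}, consider the system
\[
\chi_{n+1}=\Upsilon W_n\chi_n\Omega_n,\qquad Y_n=h(\chi_n,V_n),
\]
where the $\Omega_n\in G$ are known inputs. The noises $W_n\in G$ and $V_n\in\RR^p$ form two i.i.d.\ sequences, independent of each other and of the initial condition. The outputs lie in a measurable space $\mathcal Y$ on which $G$ acts. The map $h$ is measurable and equivariant: $h(\chi g,V_n)$ has the law of $g^{-1}h(\chi,V_n)$, and $h(\chi g,0)=g^{-1}h(\chi,0)$. The filter is
\[
\hat\chi'_{n+1}=\Upsilon\hat\chi_n\Omega_n,\qquad
\hat\chi_{n+1}=K(\hat\chi'_{n+1}Y_{n+1})\,\hat\chi'_{n+1},
\]
where the gain $K:\mathcal Y\to G$ is measurable and $K(h(I_d,0))=I_d$.

\subsection{The error equation}

Let $\eta_n=\chi_n\hat\chi_n^{-1}$. The prediction step turns $\eta_n$ into $\Upsilon W_n\eta_n\Upsilon^{-1}$. By equivariance, the correction step turns an error $g$ into a variable with the law of $gK(h(g,V_{n+1}))^{-1}$. Thus $(\eta_n)$ has the law of the Markov chain
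\begin{equation}\label{eq:chain}
\eta_{n+1}=F(W_n\eta_n,V_{n+1}),
\end{equation}
where
\[
F(z,v)=z^\Upsilon K(h(z^\Upsilon,v))^{-1},\qquad z^\Upsilon=\Upsilon z\Upsilon^{-1}.
\]
Without noise, the error follows the iterates $f^n$ of the map
\[
f(z)=F(z,0),
\]
which fixes $I_d$.

We write $d$ for a right-invariant distance defining the topology of $G$, $B(x,\rho)$ for its open balls, and $\mu_G$ for a right Haar measure. The T.V.\ norm of a signed measure $\lambda$ is $\norm{\lambda}=|\lambda|(G)$.

\section{Fixed gains filters}

\subsection{Convergence results}
\label{sec:results}

The assumptions of \cite[Section 4.1]{BB} are the following, with $\alpha,\epsilon,\epsilon'>0$. We take the second one in the more general of the two forms given there.
\begin{enumerate}
\item \emph{Confinement.} A non-empty compact set $C$, equal to the closure of its interior, is such that $\eta_n\in C$ a.s.\ for all $n$ whenever $\eta_0\in C$.
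\item \emph{Diffusivity.} $\PP(W_0\in U)\geq\epsilon\mu_G(U)$ for every Borel set $U\subset B(I_d,\alpha)$.
\item \emph{Reasonable output noise.} For every $z\in G$,
\[
\PP\bigl(F(z,V_1)\in B(f(z),\alpha/2)\bigr)>\epsilon'.
\]
\end{enumerate}
In \cite{BB} the third assumption is written in terms of $g=z^\Upsilon$, which also ranges over $G$.

\begin{thm}\label{thm:main}
Suppose that Assumptions 1)--3) hold, that $f$ is continuous, and that $f^n(x)\to I_d$ for $\mu_G$-almost every $x\in C$. Then the error has exactly one stationary distribution $\pi$ supported by $C$. Moreover, there are $m\geq1$ and $\delta\in(0,1)$ such that, for every prior $\mu_0$ supported by $C$, the law $\mu_n$ of $\eta_n$ satisfies
\[
\norm{\mu_n-\pi}\leq 2(1-\delta)^{\lfloor n/m\rfloor}.
\]
\end{thm}

This is \cite[Theorem 3]{BB}, with a rate added. The continuity of $f$ does not appear in the statement given there, but the proof relies on it. The sets $U_n$ of \cite[Lemma 2]{BB} are pre-images of open sets under a map conjugate to $f$, and they are taken to be open. Proposition \ref{prop:counter} below shows that a hypothesis of this kind is unavoidable.

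Taking $C=G$ gives \cite[Corollary 1]{BB}.

\begin{crl}
Suppose that $G$ is compact, that Assumptions 2)--3) hold, that $f$ is continuous, and that $f^n(x)\to I_d$ for almost every $x\in G$. Then the conclusion of Theorem \ref{thm:main} holds with $C=G$.
\end{crl}

The same argument gives the convergence statement of \cite[Theorem 4]{BB}, in which only the output error is assumed to converge.

\begin{thm}\label{thm:subgroup}
Suppose that $G$ is compact, that Assumptions 1)--3) hold, that $\mathcal Y$ is a Hausdorff space, and that $f$ and $h(\cdot,0)$ are continuous. Suppose that
\[
H=\{g\in G: h(g,0)=h(I_d,0)\}
\]
is connected and contains $\Upsilon$, and that $h(f^n(x),0)\to h(I_d,0)$ for almost every $x\in C$. Then the conclusion of Theorem \ref{thm:main} holds.
\end{thm}

The proofs are in Appendix \ref{app:results}, and the idea is as follows. Suppose the error is within $3\alpha/4$ of a reference point $y$. Wherever it lies in this ball, the process noise can spread it over the same small neighbourhood of $y$, and it then forgets where it came from. The correction can next bring it within $3\alpha/4$ of $f(y)$, where the same situation recurs. Since the radius never changes, finitely many reference trajectories serve for all initial errors.

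\subsection{Discontinuous gains}
\label{sec:disc}

\begin{prop}\label{prop:counter}
There is a system on $G=SO(2)$, with a measurable gain, such that Assumptions 1)--3) hold with $C=G$, $f^2(x)=I_d$ for every $x$, and the error has two distinct stationary distributions.
\end{prop}

Continuity enters the proof of Theorem \ref{thm:main} at a single place, and is therefore easy to replace.

\begin{prop}\label{prop:disc}
In Theorem \ref{thm:main}, the continuity of $f$ may be replaced with any one of the following conditions:
\begin{enumerate}
\item[(a)] the law of $h(g,V_1)$ is a continuous function of $g$ for the T.V.\ norm;
\item[(b)] the pre-image under $f$ of every Borel $\mu_G$-null set is $\mu_G$-null;
\item[(c)] $f(C)\subset C$ and the restriction of $f$ to $C$ is continuous.
\end{enumerate}
In Theorem \ref{thm:subgroup}, it may be replaced with (a).
\end{prop}

Both propositions are proved in Appendix \ref{app:disc}.

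\subsection{Application to attitude estimation}
\label{sec:attitude}

In the examples of \cite[Sections 4.2 and 4.3]{BB} one has $G=SO(3)$, and the output consists of one or two vectors $R^Tb_i$ corrupted by additive noise. If this noise has a density, in particular if it has an independent non-degenerate Gaussian component, then condition (a) holds, because translations act continuously on $L^1$. For such outputs, the other hypotheses of Theorem \ref{thm:main} or \ref{thm:subgroup} thus give geometric convergence for \emph{every} measurable gain. This is relevant to the artificial horizon of \cite[Section 4.3]{BB}, whose gain is discontinuous when the measured and the predicted verticals are opposite.

\section{Conclusion}

The convergence in distribution of fixed-gain invariant filters has been reduced to a one-step lower bound, a finite cover and Doeblin's contraction. Under the hypotheses of \cite{BB}, including the continuity used in its proof or one of the substitutes above, the prior is forgotten at a geometric rate. The constants come from one unlikely way of reaching the identity and should not be expected to be sharp. Estimates accurate enough to guide the tuning of the gain would require further work.

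\appendix

\section{Proofs of the results of Section \ref{sec:results}}
\label{app:results}

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

Let $r=\alpha/4$ and $B_y=B(y,3r)$. Let $Q(z,\cdot)$ be the law of $F(z,V_1)$, so that the transition kernel of \eqref{eq:chain} on $G$ is $P(x,A)=\mathbb E\,Q(W_0x,A)$. For $y\in G$ define the non-zero measure
\[
\nu_y(A)=\epsilon\int_{B(y,r)}Q(z,A)\,\mu_G(dz).
\]

\begin{lm}\label{lm:step}
Under Assumptions 2)--3), for all $y,y'\in G$:
\begin{enumerate}
\item[(i)] $P(x,\cdot)\geq\nu_y$ for every $x\in B_y$;
\item[(ii)] $\nu_y(B_{y'})\geq\epsilon\epsilon'\mu_G\bigl(B(y,r)\cap f^{-1}(B(y',r))\bigr)$.
\end{enumerate}
\end{lm}

\begin{proof}
By Assumption 2) and right invariance, the law of $W_0x$ dominates $\epsilon\mu_G$ on $B(x,4r)$. For $x\in B_y$ this ball contains $B(y,r)$, which gives (i). If $f(z)\in B(y',r)$, then $B(f(z),2r)\subset B_{y'}$, so $Q(z,B_{y'})>\epsilon'$ by Assumption 3). This gives (ii).
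\end{proof}

\paragraph*{Step 1: following the noiseless trajectories.}
Write $y\leadsto y'$ when $\nu_y(B_{y'})>0$. If $d(f(y),y')<r$, the set in (ii) contains $y$. It is open because $f$ is continuous, so it has positive measure. Hence
\begin{equation}\label{eq:link}
d(f(y),y')<r\quad\Longrightarrow\quad y\leadsto y'.
\end{equation}
Let $D$ be the set of $y\in C$ such that $f^n(y)\to I_d$. It has full measure in $C$, which is the closure of its interior, so it is dense in $C$. By \eqref{eq:link}, for each $y\in D$ and all large $N$ there is a path
\begin{equation}\label{eq:path}
y=y_0\leadsto y_1\leadsto\dots\leadsto y_N=I_d,
\end{equation}
namely $y_k=f^k(y)$ for $k<N$.

Cover $C$ with finitely many balls $B_y$, $y\in D$, and choose paths \eqref{eq:path} of a common length $N\geq1$ for their centres. Let $c\in(0,1)$ be a lower bound for the finitely many positive numbers $\nu_{y_k}(B_{y_{k+1}})$ along these paths. By (i), from any point of $B_{y_k}$ the chain moves into $B_{y_{k+1}}$ with probability at least $c$. Thus $P^N(x,B_{I_d})\geq c^N$ for all $x\in C$. Applying (i) once more,
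\begin{equation}\label{eq:doeblin}
P^{N+1}(x,\cdot)\geq c^N\nu_{I_d}\qquad\text{for all }x\in C.
\end{equation}

\paragraph*{Step 2: Doeblin's contraction.}
Let $m=N+1$ and $\delta=c^N\nu_{I_d}(G)\in(0,1)$. By \eqref{eq:doeblin}, for $x\in C$ the measure $R(x,\cdot)=P^m(x,\cdot)-c^N\nu_{I_d}$ is non-negative, with mass $1-\delta$. For probability measures $\lambda,\lambda'$ on $C$ the subtracted term cancels, so
\[
\norm{\lambda P^m-\lambda'P^m}=\norm{(\lambda-\lambda')R}\leq(1-\delta)\norm{\lambda-\lambda'}.
\]
The probability measures on $C$ form a complete metric space of diameter at most $2$, which $P$ maps into itself by Assumption 1). Hence $P^m$ has a unique fixed point $\pi$ in this space. As $\pi P$ is also fixed by $P^m$, we have $\pi P=\pi$. Any stationary distribution on $C$ is fixed by $P^m$, and so equals $\pi$. Finally, for $n=km+j$ with $0\leq j<m$,
\[
\norm{\mu_n-\pi}=\norm{(\mu_0P^j-\pi)P^{km}}\leq2(1-\delta)^k. \qed
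\]

\begin{rem}\label{rem:paths}
Once the paths \eqref{eq:path} are available for a dense set of $y\in C$ and all large $N$, the proof uses only Assumptions 1)--3). The paths need not stay in $C$.
\end{rem}

\subsection{Proof of Theorem \ref{thm:subgroup}}

Implication \eqref{eq:link} holds as before, and gives $I_d\leadsto I_d$. By Remark \ref{rem:paths}, it is thus enough to join almost every $y\in C$ to $I_d$ by a path of some length.

By equivariance, $H$ is the stabilizer of $h(I_d,0)$, and it is a closed subgroup. For almost every $y\in C$, all limit points of $f^n(y)$ lie in $H$. Since $G$ is compact, $d(f^k(y),u)<r$ for some $k\geq1$ and $u\in H$, and \eqref{eq:link} provides a path from $y$ to $u$.

On $H$ the gain equals $I_d$, so $f$ is the automorphism $u\mapsto\Upsilon u\Upsilon^{-1}$ of $H$. The set
\[
S=\Bigl\{s\in H:\max_{g\in H}d(gsg^{-1},I_d)<r\Bigr\}
\]
is a symmetric open neighbourhood of $I_d$ in $H$, and $f(S)=S$. As $H$ is connected, $u\in S^j$ for some $j\geq1$. Write $u=su'$ with $s\in S$ and $u'\in S^{j-1}$. Then $d(f(u),f(u'))=d(f(s),I_d)<r$, so $u\leadsto f(u')\in S^{j-1}$. After $j$ such steps the path reaches $S^0=\{I_d\}$. \qed

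\section{Proofs of the results of Section \ref{sec:disc}}
\label{app:disc}

\subsection{Proof of Proposition \ref{prop:counter}}

Identify $SO(2)$ with $\RR/\mathbb Z$, written additively. Let $\Upsilon=0$, let $\mathcal Y=G$ with the action by translations, and let $h(x,v)=v-x$. Put $\phi(x)=1/2$ if $0<d(x,1/2)<1/4$, and $\phi(x)=0$ otherwise. The gain $K(y)=-y-\phi(-y)$ satisfies $K(0)=0$ and gives
\[
F(z,v)=v+\phi(z-v).
\]
Hence $f=\phi$ and $f^2\equiv0$. Let $W_n$ be uniform on $(-1/8,1/8)$. Let $V_n$ be $0$ with probability $1/2$, and uniform on $(-1/16,1/16)$ otherwise. Assumptions 1)--3) hold with $C=G$, $\alpha=1/8$ and $\epsilon'=1/3$.

Let $a\in\{0,1/2\}$ and suppose $d(\eta_n,a)<1/16$. Then $W_n+\eta_n-V_{n+1}$ is at distance less than $1/4$ from $a$, and is a.s.\ different from $1/2$. Therefore $\eta_{n+1}=a+V_{n+1}$ a.s. The laws of $V_1$ and of $1/2+V_1$ are thus both stationary. \qed

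\subsection{Proof of Proposition \ref{prop:disc}}

By Remark \ref{rem:paths}, for Theorem \ref{thm:main} it suffices to prove \eqref{eq:link} at all points of the trajectories issued from almost every point of $C$. For Theorem \ref{thm:subgroup} it suffices to prove it at every point of $G$. Let $d(f(y),y')<r$.

(a) Let $\lambda_z$ be the law of $h(z^\Upsilon,V_1)$, and let
\[
E_z=\{u\in\mathcal Y: z^\Upsilon K(u)^{-1}\in B_{y'}\}.
\]
Then
\[
Q(z,B_{y'})=\lambda_z(E_z)\geq\lambda_y(E_z)-\norm{\lambda_z-\lambda_y}.
\]
Since $B_{y'}$ is open, each $u\in E_y$ belongs to $E_z$ for all $z$ close enough to $y$. Fatou's lemma and Assumption 3) give
\[
\liminf_{z\to y}Q(z,B_{y'})\geq Q(y,B_{y'})>\epsilon'.
\]
So $\nu_y(B_{y'})>0$, and \eqref{eq:link} holds for every $y\in G$.

(b) Let $U,U'$ range over a countable base of $G$, and let $Z$ be the union of those sets $U\cap f^{-1}(U')$ that are null. Then $Z$ is null. Choose $U,U'$ with $y\in U\subset B(y,r)$ and $f(y)\in U'\subset B(y',r)$. If $y\notin Z$, the set $U\cap f^{-1}(U')$ contains $y$ and so is not null. Lemma \ref{lm:step}(ii) then gives $y\leadsto y'$. Under (b) the set $\bigcup_{k\geq0}f^{-k}(Z)$ is null, so almost every trajectory avoids $Z$.

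(c) Trajectories issued from $C$ stay in $C$. For $y\in C$, the set in Lemma \ref{lm:step}(ii) contains a neighbourhood of $y$ relative to $C$. This neighbourhood contains a non-empty open subset of the interior of $C$, so it has positive measure. \qed

\end{document}
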